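# The Visibly Pushdown Systems with Decidable HyperLTL Model-Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-checking recursive systems against HyperLTL is undecidable in general. We determine for which individual visibly pushdown systems it is decidable: exactly those whose set of traces is ω-regular, has polynomial growth, or is *proportional*. Roughly, a proportional system owes its exponential growth to a single phase whose deadline is proportional to its starting time, and all constants of proportionality are powers of one rational number. The criterion is itself decidable. In particular, there are systems $T_2,T_3,\ldots$ such that model-checking $T_k\cup T_l$ is decidable if and only if $k$ and $l$ are multiplicatively dependent.

We also classify systems for the context-free hyperlogic HyperVPA. If the first quantifier block controls the stack of the formula, then model-checking a deterministic or visibly pushdown system is decidable exactly if its trace set is ω-regular or has polynomial growth. For the full logic, model-checking a pushdown system is decidable exactly in the case of polynomial growth. Throughout, systems emit one letter per step.

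## 1 Introduction

Whether a program leaks a secret cannot be seen on one execution: several executions have to be compared. Requirements of this kind are called hyperproperties [9], and HyperLTL [8] expresses them by prefixing an LTL formula with quantifiers over traces. Its model-checking problem is decidable for finite-state systems. Recursive programs, however, are modelled by pushdown systems, and comparing two of their executions involves two stacks. The following is known about hyperproperties and stacks.

- Pommellet and Touili [19] proved that HyperLTL model-checking is undecidable for pushdown systems, even visibly pushdown ones.
- Bajwa et al. [2] and Gutsfeld et al. [16] regained decidability by comparing only traces whose calls and returns are aligned.
- Kuske, Winter, and Zimmermann [18] moved the stack into the specification. Their logics HyperPDA and HyperVPA put trace quantifiers in front of a pushdown or visibly pushdown automaton. On finite-state systems, HyperVPA is decidable if the first quantifier block controls the stack, and undecidable if a later block does.

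These results locate the border of decidability on the side of the logic, and their lower bounds are free to choose the system. They do not tell us whether a given program can be verified. Here we fix the system and ask whether its model-checking problem is decidable.

Results on monadic second-order logic (MSO) suggest that almost no non-regular system qualifies. MSO over $(\mathbb N,<)$ becomes undecidable when the function $n\mapsto 2n$ is added [20], or any non-regular language with a neutral letter [5, 24]. But these theorems use quantification over all sets of positions, whereas HyperLTL has only the traces of the system at its disposal.

**Our Contribution.** This difference matters. For $k\ge2$, let
$$T_k=\{c_k^\omega\}\ \cup\ \bigcup_{n\ge0} c_k^n\,\bigl(\{r_0,r_1\}\,s^{k-2}\bigr)^n\,\#^\omega .$$
This program calls itself $n$ times. On each return it reads an input bit and idles for $k-2$ steps. It has exponentially many traces and computes $n\mapsto kn$, so it seems to supply both sets and a scaling function. Nevertheless, its HyperLTL model-checking problem is decidable, because the free bits are confined to the interval $[n,kn)$. The same holds for $T_2\cup T_4$, but not for $T_2\cup T_3$.

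We call systems like $T_2\cup T_4$ *proportional*, and systems with polynomially many trace prefixes of each length *sparse*. Our main result (Theorem 4) is that a visibly pushdown system has decidable HyperLTL model-checking if and only if it is ω-regular, sparse, or proportional, and that this condition can be tested. Together with Theorem 5, it gives the following picture for visibly pushdown systems.

| Trace set | HyperLTL | HyperVPA, first-block control | HyperVPA, HyperPDA |
|---|---|---|---|
| sparse | decidable | decidable | decidable |
| ω-regular, not sparse | decidable [8] | decidable [18] | undecidable |
| proportional, not sparse | decidable | undecidable | undecidable |
| any other | undecidable | undecidable | undecidable |

Each negative entry holds for *every single system* in its row, with quantifier alternation allowed in the formulas.

The main work is to show that a system which cannot define large grids has a very rigid shape. We build on several earlier ideas. The pumping of stacks goes back to Stearns [21], and Bárány et al. [4] studied when a visible stack can be replaced by a counter. Expressing the Myhill–Nerode equivalence inside a logic is an idea of Zetzsche et al. [24]. Our decision procedure follows the pattern of Gaifman's locality theorem [14]. The role of multiplicative dependence recalls the theorems of Cobham [10] and Villemaire [23], although no numeration systems are involved here.

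## 2 Preliminaries

**Words and Traces.** Positions are numbered from $0$. Throughout, $T\subseteq\Sigma^\omega$ is a set of traces and $L$ is the set of its finite prefixes. The set $T$ is *closed* if it contains every ω-word all of whose prefixes lie in $L$. It is *sparse* if $L$ has polynomial growth, that is, contains polynomially many words of each length.

The *residual* of a word $u$ is $u^{-1}T=\{t\mid ut\in T\}$. We write $u\equiv u'$ if $u$ and $u'$ have the same residual. For closed $T$, we have $u\not\equiv u'$ if and only if some finite word $z$ *distinguishes* them, meaning that exactly one of $uz$ and $u'z$ is in $L$. A closed set is ω-regular if and only if it has finitely many residuals.

A *fork* is a pair of distinct words of equal length. Rationals $\mu,\mu'>1$ are *multiplicatively dependent* if $\mu^a=\mu'^{\,b}$ for some integers $a,b\ge1$.

**Pushdown Systems.** An ω-PDA is a pushdown automaton with Büchi acceptance. It is an ω-VPA if it has no ε-transitions and its alphabet is split into calls, which push one symbol, returns, which pop one unless the stack is empty, and skips, which leave the stack alone [1]. The *effect* $\mathrm{ef}(u)$ of a word is its number of calls minus its number of returns. For a fixed partition, ω-VPA are effectively closed under Boolean operations and capture MSO with the call–return matching relation [1].

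A *pushdown system* is an ω-PDA without ε-transitions in which all states are accepting. Its trace set $T$ is its language, which is closed by König's lemma. The system is *visibly pushdown* if it is an ω-VPA, and *deterministic* if each configuration has at most one successor per letter.

**Logics.** A formula has the form $Q_1\pi_1\ldots Q_k\pi_k.\,\psi$. The quantifiers range over $T$, and the body $\psi$ is evaluated on the $k$ traces read in lockstep, as a word over $\Sigma^k$. The body is an LTL formula for HyperLTL, an ω-VPA for HyperVPA, and an ω-PDA for HyperPDA.

The partition of $\Sigma^k$ used by a HyperVPA body is unrelated to that of the system. A quantifier block *controls the stack* if the type of a letter depends only on the components of this block. As in [18], $\Sigma_{2,2}$ consists of the $\exists^*\forall^*$ formulas whose second block controls the stack. *Model-checking over $T$* asks whether a given formula holds in $T$.

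We use the theorems of Parikh, Presburger, Kamp, and Büchi–Elgot–Trakhtenbrot, and the following results.

**Proposition 1.** *The following statements hold effectively.*

1. *The configurations from which an ω-PDA has an accepting run form a regular set [6]. Hence, for a pushdown system, $L$ is context-free. It is deterministic context-free if the system is deterministic, and accepted by a deterministic VPA if the system is visibly pushdown [1].*
2. *The language of an ω-PDA is a finite union of sets $UV^\omega$ with nonempty context-free $U$ and $V$, where $\varepsilon\notin V$ [11].*
3. *For the language of a reduced context-free grammar, the following are equivalent and decidable [7, 15]: it has polynomial growth; it is contained in some $w_1^*\cdots w_r^*$; whenever $X\Rightarrow^*x_iXy_i$ for a nonterminal $X$ and $i=1,2$, then $x_1x_2=x_2x_1$ and $y_1y_2=y_2y_1$.*
4. *A regular language either is a finite union of sets $u_0x_1^*u_1\cdots x_r^*u_r$ or contains $u\{x,y\}^*v$ for a fork $x,y$ [22].*
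5. *Regularity of deterministic context-free languages is decidable, and a finite automaton can be computed if there is one [21].*

The trace set of a pushdown system is uncountable if and only if some $V$ in item 2 contains two non-commuting words. This is decidable: test whether $V\subseteq r^*$, where $r$ is the primitive root of some word in $V$. It also follows that $T$ is uncountable if and only if $u\{x,y\}^*\subseteq L$ for some word $u$ and some fork $x,y$.

**Proposition 2** (Jančar and Šíma [17, Theorem 1]). *For every non-regular deterministic context-free language $L$, there are nonempty words $v,x,w,y,z$ and a language $L'\in\{L,\Sigma^*\setminus L\}$ such that, for all $m\ge0$ and $n>0$,*
$$\bigl(vx^mwy^{n-1}z\notin L'\ \text{ and }\ vx^mwy^nz\in L'\bigr)\iff m=n .$$

## 3 Systems with Decidable Model-Checking

A nonempty closed ω-regular set is the trace set of a finite transition system, so it is covered by [8, 18]. In this section we treat the other two decidable classes.

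### 3.1 Sparse Systems

Sparse systems yield to the classical connection between bounded languages and Presburger arithmetic [15].

**Theorem 1.** *HyperPDA model-checking is decidable for sparse pushdown systems.*

*Proof.* Let $L\subseteq w_1^*\cdots w_r^*$ with nonempty $w_i$. By König's lemma, every trace has the form $w_1^{n_1}\cdots w_{j-1}^{n_{j-1}}w_j^\omega$. We code it by $j$ and the exponents.

Let $\mathcal B$ be an ω-PDA over $\Sigma^k$, and fix $j$ for each of its $k$ inputs. A pushdown automaton on finite words can generate $k$ words of this form in lockstep and feed them to $\mathcal B$. It has one input letter for each exponent, and reads that letter whenever the exponent increases. Once all $k$ words have reached their periodic tails, it may accept, provided that $\mathcal B$ accepts the remaining periodic word from its current configuration. By Proposition 1.1, this is a regular test on the stack.

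By Parikh's theorem, the tuples of codes accepted by $\mathcal B$ are Presburger definable. Taking the system itself as $\mathcal B$ shows the same for the codes of traces. So every formula translates into a Presburger sentence. ∎

### 3.2 Proportional Systems

**Definition 1.** A *deadline set* with rational *factor* $\mu\ge1$ is a set
$$\{uvw\mid u\in U,\ v\in V,\ w\in W,\ |uv|\bowtie\mu|u|+c\},$$
where $U$ is regular of polynomial growth, $V$ is regular, $W$ is closed, sparse, and ω-regular, $c\in\mathbb Q$, and $\bowtie$ is $=$ or $\le$. A set of traces is *proportional* if, for some rational $\lambda>1$, it is a finite union of deadline sets with factors in $\{1,\lambda,\lambda^2,\ldots\}$.

For example, $T_k\cup T_l$ is proportional if $k$ and $l$ are multiplicatively dependent. It is neither sparse nor ω-regular.

Fix $\lambda=a/b>1$. A *window* is a nonempty finite set $X$ of positive integers with $\max X\le\lambda\min X$. Let $\mathcal W_\lambda$ be the structure whose elements are the windows, with the relations
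$$X\subseteq Y,\qquad \min X\le\lambda^k\min Y\quad(k\in\mathbb Z),\qquad \min X\equiv r\pmod m .$$
For a power $K$ of $\lambda$, two windows are *$K$-close* if their minima differ by a factor of at most $K$. A first-order formula is *local* if, for some $K$ and some free variable $X$, it explicitly restricts all its free and quantified variables to windows that are $K$-close to $X$.

Intuitively, a local formula sees a bounded number of intervals $[\lambda^jn,\lambda^{j+1}n)$. A finite automaton can read them in parallel, each at its own speed.

**Lemma 1.** *If $\theta(X)$ is local, then $\{\min X\mid\theta(X)\}$ is effectively ultimately periodic.*

*Proof.* Let $K=\lambda^k$ and $h=2k+2$. Write $\min X=\lambda^kb^hN+s$ with $0\le s<\lambda^kb^h$. It suffices to treat each $s$ separately and to consider large $N$.

For $j\in\mathbb Z$, call the real interval $[\lambda^jb^hN,\lambda^{j+1}b^hN)$ *level* $j$. Cut it into $N$ blocks of length $\lambda^j(\lambda-1)b^h$. A positive real has *address* $(j,i,r)$ if it lies in block $i$ of level $j$ at offset $r$. Addresses are ordered lexicographically, and multiplication by $\lambda$ turns $(j,i,r)$ into $(j+1,i,\lambda r)$.

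For large $N$, the number $\min X$ lies in level $k$. So every window that $\theta$ can see lies in the levels $0,\ldots,h-1$. In these levels the block boundaries are integers. Hence an integer is given by a block number $i<N$ and a pair $(j,r)$ from a finite set independent of $N$. A set of integers is thus a fixed number of subsets of $\{0,\ldots,N-1\}$.

Inequalities $p\le\lambda^eq$ reduce to comparisons of block numbers. The residue of an integer is determined by $(j,r)$ and the residues of $i$ and $N$. So the existence of a suitable $X$ is expressed by an MSO sentence about $(\{0,\ldots,N-1\},<)$. By the Büchi–Elgot–Trakhtenbrot theorem, it holds for an effectively ultimately periodic set of $N$. ∎

**Lemma 2.** *The first-order theory of $\mathcal W_\lambda$ is decidable, uniformly in $\lambda$.*

*Proof.* Give every formula an extra free variable $X_0$ that always denotes $\{1\}$. We transform each formula into a Boolean combination of local formulas and *comparisons* $\min X<\min Y$. For a sentence, the result speaks only about the finitely many windows close to $X_0$, so it can be evaluated.

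Inclusions and congruences are equivalent to local formulas. The relation $\min X\le\lambda^k\min Y$ is local for $\lambda^{|k|}$-close windows and is a comparison for all others. It remains to treat $\exists Y.\,\psi(X_0,\ldots,X_m,Y)$, where $\psi$ has the required form. Choose $K$ such that each local formula in $\psi$ forces its free variables to be pairwise $K$-close.

We first bound $Y$. Suppose that a witness $Y$ is $K$-close to no $X_i$. Then every local formula containing both $Y$ and some $X_i$ is false. Let $\theta(Y)$ be the conjunction that records which local formulas of $\psi$ in the single variable $Y$ hold for this witness. Among windows that are $K$-close to no $X_i$, the truth of $\psi$ depends only on this record and on the comparisons.

By Lemma 1, the set $Z$ of minima of windows satisfying $\theta$ is ultimately periodic. There are finitely many possible $\theta$, so we can compute a number $c$ that bounds the least element and the gaps of every such $Z$. Let $X_i$ have the greatest minimum below $\min Y$. The least element of $Z$ above $K\min X_i$ is at most $\min Y$ and at most $K\min X_i+c$. A window with this minimum that satisfies $\theta$ is again a witness. So we may require $Y$ to be $K'$-close to some $X_i$, where $K'\ge K+c$.

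Now fix this $i$, and distinguish cases by the set $J$ of variables that are $KK'$-close to $X_i$. Each case is described by a Boolean combination of local formulas. Within a case, a local formula containing $Y$ and a variable outside $J$ is false. In a comparison of $Y$ with a variable outside $J$, we may replace $Y$ by $X_i$. Pass to disjunctive normal form and move the literals without $Y$ out of the scope of $\exists Y$. What remains involves only windows within a bounded factor of $X_i$, so it is equivalent to a local formula. ∎

**Theorem 2.** *Given a proportional set $T$, presented as in Definition 1, and a formula whose body is a Büchi automaton, one can decide whether the formula holds in $T$. In particular, HyperLTL model-checking over $T$ is decidable.*

*Proof.* We interpret the traces in $\mathcal W_\lambda$, numbering letters from $1$ in this proof. Singleton windows serve as numbers. Order, successor, and congruences are definable. So is each constraint $q\bowtie\lambda^ep+c$, since the fractional part of $\lambda^ep$ depends only on a residue of $p$. We can also quantify over subsets of $[p,\lambda^ep+c]$, because they are unions of boundedly many windows.

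By Proposition 1.4, we may assume that each $U$ has the form $u_0x_1^*\cdots x_r^*u_r$, and that each $W$ has this form followed by some $z^\omega$. A trace $uvw$ is then coded by the choice of a deadline set, the *cut positions* at which its pieces begin, and a bounded number of windows giving the letters of $v$. Validity of a code is definable, where $v\in V$ is checked by guessing a run. The letter at a given position is definable as well.

Given $k$ codes, cut the word over $\Sigma^k$ at all their cut positions. This gives boundedly many segments.

- On a segment inside the middle part $v$ of some trace, a run of the Büchi automaton can be guessed using windows.
- Any other finite segment is a prefix of one of finitely many periodic words, selected by residues of the cut positions. The possible state changes along it depend ultimately periodically on its length.
- The final segment is one of finitely many periodic words, selected in the same way.

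Thus acceptance is definable by a disjunction over the states at the cuts, and Lemma 2 applies. ∎

## 4 Systems with Undecidable Model-Checking

In this section, $T$ is the trace set of a pushdown system and is *not sparse*. We show that its traces can encode sets of positions, and then describe three ways of building grids from such sets.

### 4.1 Marking Positions

**Lemma 3.** *There are $\ell\ge1$, $\epsilon>0$, and a nonempty set $\Delta\subseteq\mathbb N$ of diameter less than $\ell/2$ with the following property. For all large $N$ and all $X\subseteq\ell\mathbb N\cap[N,(1+\epsilon)N]$, some two traces differ exactly at the positions in $X+\Delta$. If $T$ is uncountable, this can be achieved for all finite $X\subseteq\ell\mathbb N$.*

*Proof.* We first find words $u,x_0,w$, a fork $x,y$, and an ω-word $z$ with
$$u\,x_0^n\,w\,\{x,y\}^n\,z\subseteq T\quad\text{for all }n.\tag{1}$$
If $T$ is uncountable, it contains some $u\{x,y\}^\omega$, and we take $x_0=w=\varepsilon$ and $z=x^\omega$.

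Otherwise, apply Proposition 1.2. As $T$ is not sparse, one of the languages $UV^*$ is contained in no set $w_1^*\cdots w_r^*$. All its words extend to traces by one common suffix $v^\omega$. By Proposition 1.3, a reduced grammar for it has derivations $X\Rightarrow^*x_iXy_i$ in which $x_1,x_2$ or $y_1,y_2$ do not commute. The words $x_1,x_2$ do commute, since $T$ is countable. So (1) holds with $x_0=x_1x_2$, $x=y_2y_1$, and $y=y_1y_2$.

Replacing $x_0,x,y$ by $x_0^2,xx,xy$, we may assume that $x$ and $y$ agree on their first halves. Let $\ell=|x|$ and $a=|x_0|$. Let $\Delta$ be the set of positions at which $x$ and $y$ differ, shifted by $|uw|$. If $\ell$ divides $n$, then (1) provides two traces for every $X\subseteq\ell\mathbb N\cap[an,(a+\ell)n)$. If $a=0$, this covers all finite $X$. If $a>0$, take $\epsilon=\ell/(2a)$ and the largest such $n$ with $an\le N$. ∎

We say that such a pair of traces *marks* $X$.

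It is convenient to argue in first-order logic (FO) with variables for traces and for positions, and with atoms $p<q$ and $t(p)=a$ (compare [13]). A family of sets or relations is *definable* if a single FO formula defines each member, for suitable values of its parameters. Parameters may be traces or positions.

**Lemma 4.**

1. *Every FO sentence can be translated into a HyperLTL formula that is equivalent over $T$.*
2. *For every $K$, the family of all subsets of intervals $[N,KN]$ is definable. If $T$ is uncountable, so is the family of all finite sets.*

*Proof.* 1. Apply Lemma 3 to singletons. It shows that every position lies a bounded number of steps before the first difference of some two traces. Replace each position quantifier by two trace quantifiers, relativized to valid codes, and a finite case distinction over this offset. The atoms become first-order properties of a tuple of traces, which are LTL-definable by Kamp's theorem. Finally, pass to prenex form.

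2\. The set $X$ is definable from a pair marking it: the elements of $X+\min\Delta$ are the differences that have no other difference among the preceding $\ell/2$ positions. Constant shifts and a union over the $\ell$ residues give all subsets of $[N,(1+\epsilon/2)N]$ for large $N$. Boundedly many such intervals cover $[N,KN]$, and small $N$ are handled by position parameters. In the uncountable case, shifts and unions give all finite sets. ∎

We will often test words of the form $ux^mwy^jz$, where $x,w,y,z$ are fixed and $u\in L$. Take as parameters $p_0=|u|$ and a trace starting with $u$. FO can say that a trace agrees with the parameter trace before $p_0$, spells a prefix of $x^\omega$ on $[p_0,p)$, spells a prefix of $wy^\omega$ on $[p,q)$, and continues with $z$. For $p=|ux^m|$ and $q=|ux^mwy^j|$, this says that the trace starts with $ux^mwy^jz$. The formula does not check that $p$ and $q$ have the right residues, so we use it only at positions that do.

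### 4.2 Grids

An *$n$-grid* is a family of positions $g_{i,j}$, for $i,j<n$, whose rows $g_{i,0}<\dots<g_{i,n-1}$ span pairwise disjoint intervals. Its *vertical relation* consists of the pairs $(g_{i,j},g_{i+1,j})$. We say that $T$ *defines grids* if one can choose an $n$-grid for every $n$ such that the subsets of these grids form a definable family, and so do their vertical relations.

**Lemma 5.** *If $T$ defines grids, then HyperLTL model-checking over $T$ is undecidable.*

*Proof.* Given a Turing machine, we write an FO sentence. It asserts that some parameters define a finite set, a division of this set into consecutive rows, a labelling, and a relation $E$ on the set, such that:

- $E$ is a partial injection, and every row is labelled by a configuration;
- $E$ maps each non-halting row, preserving order, onto a row labelled by the successor configuration;
- some row carries the initial configuration and is disjoint from the image of $E$.

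If the machine halts, a large grid makes the sentence true. Conversely, suppose that the sentence is true. Following $E$ from the initial row never revisits a row, so it reaches a halting configuration. Now apply Lemma 4.1. ∎

A formula $D(p,q)$ *tracks* an injection $f\colon Y\to\mathbb N$ if, for all $p,p'\in Y$ with $f(p')\le f(p)$, we have $D(p,f(p'))$ exactly when $p'=p$. In that case, for finite $X\subseteq Y$, the restriction of $f$ to $X$ is definable from the sets $X$ and $f(X)$: it sends $p$ to the least $q\in f(X)$ with $D(p,q)$.

We say that $T$ *measures* a rational $\mu>1$ if some formula, with fixed parameters, tracks $p\mapsto\mu p$ on the positive multiples of some number.

**Lemma 6.**

1. *If the system is deterministic or visibly pushdown and $T$ is not ω-regular, then $T$ measures some number.*
2. *If $T$ is uncountable and measures some number, then $T$ defines grids.*
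3. *If $T$ measures two multiplicatively independent numbers, then $T$ defines grids.*

*Proof.* 1. Take the words from Proposition 2. Let $D(p,q)$ say that $q>p$ and that the left-hand side of the equivalence holds for $m=p/|x|$ and $n=(q-p)/|y|$. This formula tracks multiplication by $1+|y|/|x|$ on the positive multiples of $|x||y|$.

2 and 3. In the first case, let $T$ measure $\mu$, and put $r_i=\mu^i$. In the second case, let $T$ measure $\mu$ and $\mu'$, and put
$$r_0=1,\qquad r_{i+1}=\begin{cases}\mu r_i&\text{if }r_i<\mu',\\ r_i/\mu'&\text{otherwise.}\end{cases}$$
These numbers lie in $[1,\mu\mu')$, and they are pairwise distinct by independence.

Given $n$, choose $d$ such that $r_0d,\ldots,r_{n-1}d$ are integers divisible by the periods needed for tracking. Put $g_{i,j}=r_id(N+j)$. For large $N$, this is an $n$-grid. Its vertical relation is a restriction of multiplication by $\mu$, together, in the second case, with the inverse of a restriction of multiplication by $\mu'$. In the second case, the whole grid lies in $[dN,2\mu\mu'dN]$. So in both cases Lemma 4.2 supplies the required sets. ∎

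The set $T_k\cup T_l$ measures $k$: we have $q=kp$ if and only if some trace starts with exactly $p$ letters $c_k$ and has its first $\#$ at position $q$. It measures $l$ in the same way. By Theorem 2 and Lemmas 5 and 6, its HyperLTL model-checking problem is decidable exactly if $k$ and $l$ are multiplicatively dependent.

We can also settle the uncountable case, even without visibility.

**Theorem 3.** *A deterministic or visibly pushdown system with uncountably many traces has decidable HyperLTL model-checking if and only if its trace set is ω-regular.*

*Proof.* An uncountable trace set is not sparse. If it is not ω-regular, apply Lemmas 6.1, 6.2, and 5. The converse is [8]. ∎

**Remark 1.** Theorem 3 fails for general nondeterministic systems. Let $\chi\in\{0,1\}^\omega$ be the characteristic word of the squares. Let $T$ consist of $\{0,1\}^\omega$ and all $w\#^\omega$ such that $w\in\{0,1\}^*$ is not a prefix of $\chi$. A pushdown system can guess where consecutive blocks of zeros fail to grow by two. The set $T$ is not ω-regular, but it is MSO-definable from $\chi$, whose MSO theory is decidable [12].

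Our third source of grids is a family of parallel lines. Following one line forwards and another backwards gives a translation.

**Lemma 7.** *Let $x,w,y$ be words with $x,y\neq\varepsilon$, and let $u_0,u_1,\ldots$ be words with $|u_i|=|u_0|+ai$. Let $\alpha,\beta,c,C$ be integers with $\max(\alpha,\beta)>0$ and $C\ge1$. Put $J(i,m)=\alpha i+\beta m+c$, and call $(i,m)$ admissible if $i$, $m$, and $J(i,m)$ are at least $C$.*

*Let $D(p,q)$ be a formula whose parameters depend only on $i$. Suppose that, for admissible $(i,m)$, $p=|u_ix^m|$, and $q=|u_ix^mwy^j|$, it holds if $j=J(i,m)$ and fails if $0\le j\le J(i,m)-C$. Put $\mu=1+\beta|y|/|x|$.*

1. *If $\beta>0$, then $T$ measures $\mu$.*
2. *If $\mu\neq0$ and $\alpha|x|\ne\beta a$, then $T$ defines grids.*

*Proof.* Add the conjunct $q\ge p+|w|$ to $D$. The pairs $(p,q)$ with $j=J(i,m)$ lie on a line
$$q=f_i(p)=\mu p+\nu i+c',\qquad\text{where }\ \nu=|y|\,(\alpha-\beta a/|x|).$$
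In both items, $\mu\ne0$. Fix $i$, and consider admissible values of $m$ in one residue class modulo $C|y|$. Distinct values of $f_i$ at the corresponding positions differ by multiples of $C|y|$. So a value smaller than $f_i(p)$ corresponds to an integer $j\le J(i,m)-C$, where $D$ fails. Hence $D$ tracks $f_i$ on these positions.

1\. Fix an admissible $(i,m)$ with position $p_0$. Then $D(p_0+p,f_i(p_0)+q)$ tracks $p\mapsto\mu p$ on the positive multiples of $C|x||y|$.

2\. Since $\mu$ and $\nu$ are nonzero, there are a positive multiple $d$ of $C|x||y|$ and an integer multiple $e$ of $|x|$ with $\mu d+\nu e=0$. Given $n$, choose $(i,m)$ such that $i$, $m$, and $J(i,m)$ are all sufficiently large. This is possible because $\max(\alpha,\beta)>0$.

Put $g_k=|u_ix^m|+kd$ for $k<n^2$, and $i'=i+ne$. All $g_k$ are admissible positions for both $i$ and $i'$, and $f_{i'}(g_{k+n})=f_i(g_k)$. The positions $g_k$, taken in rows of $n$, therefore form an $n$-grid whose vertical relation is a restriction of $f_{i'}^{-1}\circ f_i$. Each set involved has diameter bounded in terms of $n$ and a minimum as large as we like. So it lies in an interval $[N,2N]$, and Lemma 4.2 applies. ∎

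## 5 The Classification for HyperLTL

We now show that, for visibly pushdown systems, nothing lies between Sections 3 and 4.

**Theorem 4.** *Let $T$ be the trace set of a visibly pushdown system. HyperLTL model-checking over $T$ is decidable if and only if $T$ is ω-regular, sparse, or proportional. Given the system, one can decide whether this condition holds, and a single algorithm model-checks all systems that satisfy it.*

By Theorems 1 and 3, it remains to consider trace sets that are *countable and not sparse*. We assume this until the final proof of the section.

The argument has three steps. First, the boundary between two parts of the stack must be unobservable, since otherwise we obtain parallel lines. So the stack can be replaced by a counter. Second, for the same reason, the counter can matter only if it rises at constant speed from the start and then falls at constant speed. Third, such a counter is a deadline.

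### 5.1 From a Stack to a Counter

Let $\mathcal A$ be a deterministic VPA for $L$, with state set $Q$, whose calls and skips do not inspect the stack [1]. As $L$ is prefix-closed, we may assume that all states accept and that $\mathcal A$ rejects by getting stuck. We regard being stuck as an extra sink state. Let $h(u)$ be the stack height after reading $u$.

Every word in $L$ can be written as $w_0c_1w_1\cdots c_hw_h$, where the $c_i$ are its unmatched calls and $w_1,\ldots,w_h$ are well-matched. Fix one word for each state reachable with empty stack, and one well-matched word for each pair of states connected by such a word. Replacing each $w_i$ by its representative gives a *skeleton*, which leads to the same configuration. We call its infixes $c_iw_i$ *bricks*. The number of bricks is the stack height.

Bricks are the edges of a finite graph on the reachable states, and distinct paths from one state spell distinct words. Two different first-return cycles $\pi,\pi'$ at one state would give the fork $\pi\pi',\pi'\pi$ and make $T$ uncountable. Hence every nontrivial strongly connected component is a simple cycle. Put
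$$H=|Q|!,\qquad B=(|Q|+1)^2,\qquad R=(B!)^2 .$$
A *loop* is a closed path of exactly $H$ bricks. There is a number $M\ge H+2$ such that every path of more than $M$ bricks contains the $(B+R)$-th power of a loop.

**Lemma 8.** *Suppose that $T$ does not define grids. If $ux^kv\hat x^{\,l}$ is a skeleton with loops $x,\hat x$ and $k,l\ge B$, then $ux^{k+R}v\hat x^{\,l}\equiv ux^kv\hat x^{\,l+R}$.*

*Proof.* Put $u_i=ux^{k+iR}v\hat x^{\,l}$ and $X=\hat x^R$. The word $u_iX^m$ leads to a fixed state and to a stack
$$\gamma\,\delta^{\,k+iR}\,\gamma'\,\hat\delta^{\,l+mR},\qquad |\delta|=|\hat\delta|=H,$$
written with its top on the right. Suppose that a word $z$ distinguishes $u_1$ from $u_0X$. The two stacks have equal height. They share the top part $\hat\delta^{\,l}$ and the bottom part $\gamma\delta^k$.

The word $z$ must pop all of $\hat\delta^{\,l}$, since the two runs agree until then. Consider the first times at which $0,H,\ldots,|Q|H$ of these symbols are gone. Two of these times have the same state. So $z=wy_0z'$, where $y_0$ pops $\hat\delta^{\,d}$ for some $1\le d\le|Q|$, returns to the state in which it started, and leaves nothing pushed. Put $y=y_0^{R/d}$, and consider the statement
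$$u_{i+1}X^mwy^j\ \equiv\ u_iX^{m+1}wy^j.\tag{2}$$

*Statement (2) fails for $j\le m$.* We first find a word $wy_0z_i'$ that distinguishes $u_{i+1}$ from $u_iX$. If $z$ does not pop all of the shared part $\delta^k$, then $z$ itself will do. Otherwise, consider the first times at which the stack is $\gamma\delta^k,\gamma\delta^{k-1},\ldots,\gamma\delta^{k-B}$. At two of these times, the pair of states of the two runs is the same. The infix between them lies in $z'$ and pops $\delta^{d'}$ for some $1\le d'\le B$. Repeating it $iR/d'$ more times gives $z_i'$.

Now $wy^my_0z_i'$ distinguishes $u_{i+1}X^m$ from $u_iX^{m+1}$. So (2) fails for every $j\le m$.

*Statement (2) holds for $j=m+c$ and $i\ge c$, for a constant $c$.* After $m$ copies of $y$ on the left and $m+1$ copies on the right, the two runs are in the same state. Their stacks differ only in the exponent of $\delta$. Choose $c$ such that $c-2$ further copies of $y$ remove everything above the copies of $\delta$. After these, both runs are again in the same state $r$. Two copies of $y$ remain to be read on the left, and one on the right.

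From now on, every $y_0$ pops the same word, a rotation of $\delta^d$. So it acts by a fixed map $F$ on the $|Q|+1$ states. The map $F^{R/d}$ is idempotent, because $(|Q|+1)!$ divides $R/d$. Hence both runs end in the state $F^{R/d}(r)$. Unless this is the sink, their stacks are prefixes of $\gamma\delta^\omega$ of the same length. This proves (2).

The two sides of (2) differ in length by a constant. So FO can express (2): for every trace starting with one side, some trace starts with the other side and has the same continuation. The formula uses $p=|u_iX^m|$ and $q=|u_iX^mwy^j|$. Its parameters are $|u_i|$ and two traces starting with $u_i$ and $u_{i+1}$. Apply Lemma 7.2 with $X$ in the role of $x$, and with $\alpha=0$, $\beta=1$, $C=c$, and $a=R|x|>0$. It shows that $T$ defines grids, a contradiction. ∎

A *counter automaton* is a deterministic automaton with configurations $(s,h)$, where $s$ comes from a finite set $S$ and $h$ is the stack height. Its move on a letter depends only on $s$ and $\min(h,h_0)$, for a constant $h_0\ge1$. It accepts all words on which it does not get stuck. It is a special VPA.

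**Lemma 9.** *One can construct a counter automaton that accepts $L$ unless $T$ defines grids.*

*Proof.* The automaton maintains a skeleton with the same residual and the same height as the input read so far. To process a letter, it appends the letter and passes to the skeleton again. This affects at most the last two bricks.

Up to a large constant height, the state is the skeleton itself. Beyond this height, the skeleton is kept in the form $ux^nv$. Here $x$ is a loop, $u$ has at most $M$ bricks, and $v$ has between $2$ and $M$ bricks. The state is $(u,x,v)$. The height determines $n$, and we choose the constant so large that $n$ stays above $B+2$.

When the constant height is reached, a decomposition with at most $M$ bricks in $u$ and $n\ge B$ exists by the choice of $M$. Whenever $v$ has too few bricks, copies of $x$ are moved into it. Whenever it has too many, it has the form $v_1\hat x^{B+R}v_2$ for a loop $\hat x$. We then replace $ux^nv$ by $ux^{n+R}v_1\hat x^Bv_2$, repeatedly if necessary. This preserves the height, and by Lemma 8 it preserves the residual unless $T$ defines grids. None of these updates of $(u,x,v)$ depends on $n$. ∎

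### 5.2 Slopes

Fix a counter automaton accepting $L$. We use $\equiv$ for its configurations as well. Put $P=|S|!$, $\kappa=|S|P$, and $h_1=h_0+\kappa$. The *mode* of a configuration $(s,h)$ is $(s,h\bmod P)$, so there are at most $\kappa$ modes.

Let $G$ be the graph whose vertices are the modes of reachable configurations of height at least $h_1$. Its edges are the moves available at large heights. Each vertex of $G$ is reached at arbitrarily large heights. Indeed, on a run reaching it, two of the last visits to the heights $h_0,\ldots,h_1$ have the same mode, and the infix between them can be repeated. In particular, $G$ is closed under successors. The *slope* of a cycle $x$ of $G$ is $\mathrm{ef}(x)/|x|$.

A vertex of $G$ is *counting* if $(s,h)\not\equiv(s,h+P)$ for some configuration $(s,h)$ of this mode with $h\ge h_1$. This is decidable: the heights of the two runs always differ by at most $P$, so a one-counter automaton can guess $h$ and simulate both.

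A word distinguishing these two configurations must take the lower run below $h_0$. Two of its first visits to the heights $h,h-1,\ldots,h-|S|$ have the same state. The infix between them has effect $-d$ with $d$ dividing $P$, and its $(P/d)$-th power can be inserted any number of times. This has two consequences.

First, a counting mode has inequivalent configurations at arbitrarily large heights. So every predecessor in $G$ of a counting mode is counting.

Second, every counting mode $\rho$ has a *probe*. This consists of words $w,y,z$ and a configuration $(s^*,h^*)$ with $h^*\ge h_0$ such that:

- $w$ labels a path in $G$ from $\rho$ to the mode of $(s^*,h^*)$;
- $y$ labels a cycle at this mode with effect $-P$, and no prefix of $y$ has smaller effect;
- $z$ distinguishes $(s^*,h^*)$ from every $(s^*,h^*+jP)$ with $j\ge1$.

Here $y$ is the power just described, and $z$ is the rest of the distinguishing word. Whether $z$ can be read from $(s^*,h)$ is independent of $h$ for large $h$. We let $h^*$ be the greatest height in the relevant residue class at which the answer is different. Fix a probe for each counting mode $\rho$, and put $\tau(\rho)=P/|y|$.

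A reachable configuration is *active* if its height is at least $h_1$ and its mode is counting. The inactive configurations have only finitely many residuals. The predecessor of an active configuration is active unless its height is $h_1-1$.

**Lemma 10.** *Let $x$ be a simple cycle of slope $\sigma$ at a counting mode $\rho$, and let $\rho'$ be a counting mode reachable from $\rho$. If $\sigma>0$, then $T$ measures $1+\sigma/\tau(\rho')$. Moreover, $T$ defines grids if one of the following conditions fails.*

- *(↑) If $\sigma>0$, then $h(u)-\sigma|u|$ is bounded over the words $u$ that lead to active configurations of mode $\rho$.*
- *(↓) If $\sigma\le0$, then $\sigma=-\tau(\rho')$.*

*Proof.* Consider the pairs $(|u|,h(u))$ for words $u$ leading to active configurations of mode $\rho$. By Parikh's theorem, applied to runs, they form an effectively semilinear set. Take any progression in this set, with step $(a,\alpha P)$, and realize it by words $u_0,u_1,\ldots$. Put $\beta=\mathrm{ef}(x)/P$. Take the probe of $\rho'$, and prefix its word $w$ with a path from $\rho$ to $\rho'$.

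For a suitable constant $c$, the word $u_ix^mwy^j$ leads to the configuration
$$\bigl(s^*,\ h^*+P(\alpha i+\beta m+c-j)\bigr),$$
provided that $\alpha i+\beta m+c$ is large and at least $j$. Indeed, under these conditions the run does not drop below $h_0$ after $u_i$, as $|x|\le\kappa$.

Let $D$ say that $u_ix^mwy^jz\in L$ if $z$ can be read from $(s^*,h^*)$, and that $u_ix^mwy^jz\notin L$ otherwise. Then Lemma 7 applies whenever $\max(\alpha,\beta)>0$. Its number $\mu$ is $1+\sigma/\tau(\rho')$, and its condition $\alpha|x|\ne\beta a$ reads $\alpha P\ne\sigma a$.

If $\sigma>0$, then Lemma 7.1 gives the first claim. If (↑) fails, the semilinear set contains a progression with $\alpha P\ne\sigma a$, and Lemma 7.2 gives grids. If (↓) fails, then $\mu\ne0$. Since $\rho$ is reached at unbounded heights, there is a progression with $\alpha>0$. Then $\alpha P>0\ge\sigma a$, and Lemma 7.2 applies again. ∎

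### 5.3 Deadlines

**Lemma 11.** *If (↑) and (↓) always hold, then $T$ is effectively a finite union of deadline sets, each with factor $1$ or with a factor that $T$ measures.*

*Proof.* We describe three phases of a run and then put them together.

*Falling.* Call a counting mode $\rho$ *falling* if it lies on a simple cycle $x$ of slope at most $0$. No counting mode reachable from $\rho$ lies on a simple cycle of positive slope. Otherwise, we could reach $\rho$ at a great height, repeat $x$ a varying number of times, and move on to that mode, contradicting (↑). So, by (↓), all cycles at counting modes reachable from $\rho$ have slope $-\tau(\rho)$. Consequently,
$$\mathrm{ef}(v)+\tau(\rho)\,|v|\ \text{ is bounded}\tag{3}$$
over the paths $v$ from $\rho$ whose modes, except possibly the last, are counting.

*Inactive.* We claim that, for some $N$, every word $u$ of length at least $N$ that leads to an inactive configuration has an ω-regular residual.

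Suppose that a continuation of $u$ reaches an active configuration of height $h_1+\kappa$ or more. After $u$, the run then climbs from $h_1$ to $h_1+\kappa$ through active configurations whose heights stay in this range. The effect $\kappa$ of the climb exceeds that of any simple path. So one of its modes lies on a simple cycle of positive slope. By (↑), such a mode occurs at these heights only at bounded times. Choose $N$ beyond this bound.

Then only inactive configurations and configurations of bounded height can follow $u$. They have finitely many residuals, which proves the claim. Automata for these residuals can be computed, since equivalence of VPA is decidable [1].

*Rising.* Call $u\in L$ *rising* if $|u|\ge N$ and all its prefixes of length at least $N$ lead to active configurations whose modes are not falling. Let $u$ be rising with $|u|\ge N+\kappa$. One of its last $\kappa+1$ modes lies on a simple cycle, whose slope $\sigma$ must be positive. By (↑),
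$$h(u)=\sigma|u|+O(1).\tag{4}$$
There are only finitely many such slopes. Hence, beyond some computable length $N'$, the slope in (4) is unique and does not change when $u$ is extended to a longer rising word, and we have $h(u)>h_1$.

A finite automaton can therefore recognize the rising words. It stores the configuration up to time $N'$. Afterwards it stores the mode, the slope $\sigma$, and the deviation $h(u)-\sigma|u|$. It can also update these data for one further letter.

*Assembling the traces.* The traces all of whose prefixes of length at least $N$ are rising form a closed ω-regular set. We take it as $W$, with $U=V=\{\varepsilon\}$ and factor $1$.

Every other trace has a shortest non-rising prefix $u$ of length at least $N$. These prefixes split into finitely many regular sets $U$, on each of which the mode $\rho$ is fixed and $h(u)=\sigma|u|+c_1$ for fixed $\sigma$ and $c_1$. Here each prefix of length at most $N'$ forms a set of its own, with $\sigma=0$.

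If the words in $U$ lead to inactive configurations, they share one ω-regular residual $W$. We obtain the set $UW$, with $V=\{\varepsilon\}$ and factor $1$.

Otherwise, $\rho$ is falling. Put $\tau=\tau(\rho)$. By (3), the run cannot stay active forever. Let $v$ be the part of the trace after $u$, up to the first inactive configuration. Again by (3), a finite automaton reading such a path $v$ can compute its final mode and the numbers
$$c_2=\mathrm{ef}(v)+\tau|v|,\qquad c_3=\min\{\mathrm{ef}(v')\mid v'\text{ a proper prefix of }v\}+\tau|v| .$$
Split the nonempty paths considered in (3) into finitely many regular sets $V$ according to these data. For $u\in U$ and $v\in V$, put $\eta=\sigma|u|+c_1-\tau|v|$. Then $v$ ends at the first inactive configuration after $u$ if and only if $\eta+c_3\ge h_1$ and one of the following holds:

- $\eta+c_2=h_1-1$;
- $\eta+c_2\ge h_1$ and the final mode is not counting.

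In each alternative, the final mode determines the residual $W$ of $uv$, which is ω-regular. The constraints of each alternative, if consistent, amount to one equation or one lower bound for $\eta$. This has the form
$$|uv|\bowtie(1+\sigma/\tau)\,|u|+c .$$
If $\sigma=0$, the factor is $1$. If $\sigma>0$, then $\sigma$ is the slope of a simple cycle at a counting mode from which $\rho$ is reachable. So $T$ measures the factor by Lemma 10.

Finally, discard the empty sets among those constructed. Each remaining $U$ is contained in $L$, and each remaining $W$ in a residual of $T$. Since $T$ is countable, Proposition 1.4 shows that $U$ has polynomial growth and $W$ is sparse. So all sets constructed are deadline sets. ∎

*Proof of Theorem 4.* The three classes have decidable model-checking by [8] and Theorems 1 and 2.

Given a system, first test whether $T$ is ω-regular or sparse, using Proposition 1. If it is neither and is uncountable, then model-checking is undecidable by Theorem 3.

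Otherwise, construct the counter automaton of Lemma 9 and test whether it accepts $L$, which is an equivalence test for VPA. Compute the counting modes and their probes. Test (↓), and test (↑) on the semilinear sets from the proof of Lemma 10. If any of these tests fails, then $T$ defines grids.

If all tests succeed, compute the deadline sets of Lemma 11. If two of their factors greater than $1$ are multiplicatively independent, then $T$ defines grids by Lemma 6.3. If not, the factors generate a cyclic subgroup of the positive rationals, so $T$ is proportional.

Thus the procedure either finds a presentation to which one of the three decision procedures applies, or shows that model-checking is undecidable by Lemma 5. ∎

## 6 The Classification for HyperVPA

A stack in the formula provides reflections of intervals. Together with a measured number, one stack suffices to build grids, so the proportional class disappears. If a later quantifier block controls the stack, the formula can choose between two stacks, and the ω-regular class disappears too.

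**Theorem 5.** *Let $T$ be the trace set of a pushdown system.*

1. *Suppose that the system is deterministic or visibly pushdown. Model-checking over $T$ for HyperVPA formulas whose first block controls the stack is decidable if and only if $T$ is ω-regular or sparse.*
2. *If $T$ is sparse, then model-checking over $T$ is decidable for all of HyperPDA. Otherwise, it is undecidable already for the fragment $\Sigma_{2,2}$ of HyperVPA.*

*Proof.* The positive claims follow from Theorem 1 and from the decidability of first-block control on finite-state systems [18].

Let $T$ be non-sparse. We let some pairs of traces supply calls and others supply returns. A letter is a call if a pair of the first kind differs there. Otherwise, it is a return if a pair of the second kind differs there, and a skip if none does. Each position marked as in Lemma 3 thus causes $|\Delta|$ calls or $|\Delta|$ returns. We say that $p$ is *linked* to $q$ if a call at $p+\min\Delta$ is matched by a return at $q+\max\Delta$.

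1\. Suppose that $T$ is not ω-regular. By Lemma 6.1, it measures some $\mu$. Begin the formula with four existentially quantified pairs, which supply calls, returns, calls, and returns, respectively. An ω-VPA can test whether two positions are linked. So the translation of Lemma 4.1 extends to FO sentences that use links, and it yields formulas whose first block controls the stack. It therefore suffices to define grids using links.

Choose $d$ such that $\ell$ divides $d$ and $\mu d$, and multiplication by $\mu$ is tracked on the positive multiples of $d$. For $k<n^2$, put $g_k=d(N+k)$ and $g_k'=d(N+2n^2-k)$. Let the four pairs mark the sets
$$\{g_k\},\qquad\{g_k'\},\qquad\{\mu g_{k+n}\},\qquad\{\mu g_k'\},$$
where $k$ ranges over $[0,n^2-n)$. For large $N$, these sets can be marked and occur in this order. So $g_k$ is linked to $g_k'$, and $\mu g_{k+n}$ is linked to $\mu g_k'$.

Starting from $g_k$, follow the link, multiply by $\mu$, follow the link backwards, and divide by $\mu$. The result is $g_{k+n}$. This defines the vertical relation of an $n$-grid, and the proof of Lemma 5 applies.

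2\. We check a computation by two reversals, as in [3]. Given a Turing machine, the existential block marks a finite word $z\,\$\,z'$, using one pair of traces per letter. It also quantifies two quadruples of traces, each supplying calls and returns. We require that $z$ is a sequence of configurations, each followed by a separator, from an initial to a halting one. Let $z^+$ and $z^-$ be $z$ without its first and its last configuration, respectively. We require two further conditions.

- The links of the first quadruple form a bijection from $z^+$ to $z'$ that preserves letters.
- The links of the second quadruple form a bijection from $z^-$ to $z'$. It sends separators to separators, and each tape cell to the letter that the machine's local rule prescribes for it.

Links are nested, so both bijections reverse the order. Hence the requirements imply that $z$ is a halting computation. Conversely, by Lemma 3 they can be met if the machine halts.

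Each of the two conditions is MSO-definable from one matching relation, so it is recognized by an ω-VPA. The universal block quantifies one more quadruple, which controls the stack. The body checks the format of $z\,\$\,z'$. It also checks the first condition if this quadruple equals the first existential one, and the second condition if it equals the second. The resulting $\Sigma_{2,2}$ formula holds in $T$ if and only if the machine halts. ∎

## 7 Conclusion

We have determined which visibly pushdown systems can be model-checked against HyperLTL, HyperVPA, and HyperPDA, and we have shown that the answer is computable from the system. For HyperLTL, there is exactly one decidable class beyond the ω-regular and the sparse systems, and its border is drawn by multiplicative dependence. For every other visibly pushdown system, a decision procedure has to restrict the formulas or the way traces are compared, as in [2, 16].

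Two questions remain open. For deterministic systems whose calls and returns are not visible, our HyperLTL classification covers the uncountable and the sparse case. We do not know whether proportionality accounts for all remaining decidable cases. Also, our lower bounds use quantifier alternation, so they leave open which systems can be checked against alternation-free formulas.

## References

1. R. Alur, P. Madhusudan. Visibly pushdown languages. STOC 2004.
2. A. Bajwa, M. Zhang, R. Chadha, M. Viswanathan. Stack-aware hyperproperties. TACAS 2023.
3. B. S. Baker, R. V. Book. Reversal-bounded multipushdown machines. J. Comput. Syst. Sci. 8, 1974.
4. V. Bárány, C. Löding, O. Serre. Regularity problems for visibly pushdown languages. STACS 2006.
5. M. Bojańczyk, E. Kelmendi, R. Stefański, G. Zetzsche. Extensions of ω-regular languages. LICS 2020.
6. A. Bouajjani, J. Esparza, O. Maler. Reachability analysis of pushdown automata: application to model-checking. CONCUR 1997.
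7. M. R. Bridson, R. H. Gilman. Context-free languages of sub-exponential growth. J. Comput. Syst. Sci. 64, 2002.
8. M. R. Clarkson, B. Finkbeiner, M. Koleini, K. K. Micinski, M. N. Rabe, C. Sánchez. Temporal logics for hyperproperties. POST 2014.
9. M. R. Clarkson, F. B. Schneider. Hyperproperties. J. Comput. Secur. 18, 2010.
10. A. Cobham. On the base-dependence of sets of numbers recognizable by finite automata. Math. Syst. Theory 3, 1969.
11. R. S. Cohen, A. Y. Gold. Theory of ω-languages I. J. Comput. Syst. Sci. 15, 1977.
12. C. C. Elgot, M. O. Rabin. Decidability and undecidability of extensions of second (first) order theory of (generalized) successor. J. Symb. Log. 31, 1966.
13. B. Finkbeiner, M. Zimmermann. The first-order logic of hyperproperties. STACS 2017.
14. H. Gaifman. On local and non-local properties. Logic Colloquium '81, 1982.
15. S. Ginsburg, E. H. Spanier. Bounded ALGOL-like languages. Trans. Amer. Math. Soc. 113, 1964.
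16. J. O. Gutsfeld, M. Müller-Olm, C. Ohrem. Deciding asynchronous hyperproperties for recursive programs. POPL 2024.
17. P. Jančar, J. Šíma. The simplest non-regular deterministic context-free language. MFCS 2021. arXiv:2102.10416.
18. D. Kuske, S. Winter, M. Zimmermann. Logics for context-free hyperproperties. arXiv:2605.04657, 2026.
19. A. Pommellet, T. Touili. Model-checking HyperLTL for pushdown systems. SPIN 2018.
20. R. M. Robinson. Restricted set-theoretical definitions in arithmetic. Proc. Amer. Math. Soc. 9, 1958.
21. R. E. Stearns. A regularity test for pushdown machines. Inf. Control 11, 1967.
22. A. Szilard, S. Yu, K. Zhang, J. Shallit. Characterizing regular languages with polynomial densities. MFCS 1992.
23. R. Villemaire. The theory of $\langle\mathbb N,+,V_k,V_l\rangle$ is undecidable. Theor. Comput. Sci. 106, 1992.
24. G. Zetzsche, D. Kuske, M. Lohrey. On Boolean closed full trios and rational Kripke frames. Theory Comput. Syst. 60, 2017.
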